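# The Kantorovich theorem with the center-Lipschitz constant: sharp convergence conditions for the Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that, for holomorphic operators on a complex Hilbert space, the Lipschitz constant $l$ in the Newton–Kantorovich theorem can be replaced by the center-Lipschitz constant $l_0$. The threshold $1/2$ and the classical error bounds are retained, however large $l/l_0$ is. The same holds in the uniform norm for holomorphic Urysohn and Hammerstein equations. In terms of an arbitrary centered continuity measure $\omega_0$, the convergence condition is the single inequality $\omega_0(2\eta)\le 1$, where $\eta$ bounds the first Newton step. In Hilbert space even this bound can be traded for a sign condition: if the normalized derivative is accretive on a ball of radius $R$, the method converges for $\eta\le(2\ln 2-1)R$. Both thresholds are sharp, since beyond them a solution need not exist. For real functions of one variable, without analyticity, we show that $2l_0\eta\le1$ guarantees convergence if and only if $l<(3+\sqrt{10})\,l_0$.

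**Keywords:** Newton method, Kantorovich theorem, center-Lipschitz condition, majorization technique, holomorphic operator, Schwarz–Pick lemma.

## 1 Introduction

The Newton method for an equation $F(x)=0$ between Banach spaces $X$ and $Y$ is the iteration

$$x_{k+1}=x_k-(F'(x_k))^{-1}F(x_k)=T(x_k),\qquad k\ge0. \tag{1-1}$$

Put $J(x)=(F'(x_0))^{-1}F'(x)$ and let $\eta\ge\|x_1-x_0\|$. The Newton–Kantorovich (NK) theorem [1], [2] guarantees convergence when $J$ has Lipschitz constant $l$ and $2l\eta\le1$. The existence of a solution needs less. It follows from $2l_0\eta\le1$, where $l_0$ is the constant in the centered bound $\|J(x)-I\|\le l_0\|x-x_0\|$. This constant is easier to estimate than $l$ and can be arbitrarily smaller. One would therefore like to know when $l$ can be replaced by $l_0$ in the convergence statement as well.

Earlier work follows two routes. Argyros [3] and Argyros and Hilout [4] use both constants. Their conditions are more restrictive than $2l_0\eta\le1$ as soon as $l>l_0$. The works [5]–[8] obtain convergence from centered bounds alone, with a smaller threshold. In particular, Dubin [8] uses an approximate first integral of the majorizing recurrence to reach $l_0\eta\le3-2\sqrt2\approx0.171$, with a linearly convergent majorant.

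We show that for holomorphic operators, in the two settings described below, there is no loss in either the threshold or the rate. The idea is to measure each Newton step against the derivative at the current iterate. On this scale the Schwarz–Pick lemma turns a centered bound into exactly the estimate that Kantorovich's recurrence requires. For real scalar equations we determine the exact range of $l/l_0$ in which the threshold survives without analyticity.

## 2 Sharp convergence theorems

### 2.1 Exact first integral of the recurrence relations

A centered continuity measure is a non-decreasing function $\omega_0$ such that

$$\|J(x)-I\|\le\omega_0(r)\qquad\text{for }\|x-x_0\|<r\le R. \tag{2-1}$$

A *profile* is a positive, strictly decreasing $C^1$ function $\sigma$ on $[0,1)$ with $\sigma(0)=1$. Given a profile, define

$$f(v)=\eta-\int_0^v\sigma(t/R)\,dt,\qquad \psi(v)=v+\frac{f(v)}{\sigma(v/R)},\qquad v_0=0,\quad v_{k+1}=\psi(v_k), \tag{2-2}$$

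and suppose that

$$0<\eta\le R\int_0^1\sigma(t)\,dt. \tag{2-3}$$

Then $f$ is decreasing and strictly convex, and it has a unique zero $v_*\in(0,R]$. Its Newton sequence $\{v_k\}$ increases strictly to $v_*$. If the second inequality in (2-3) is strict, the zero is simple and the convergence is quadratic. The increments $\delta_k=v_{k+1}-v_k$ satisfy

$$\sigma(v_{k+1}/R)\,\delta_{k+1}=f(v_{k+1})=\int_{v_k}^{v_{k+1}}\bigl(\sigma(v_k/R)-\sigma(t/R)\bigr)\,dt. \tag{2-4}$$

Thus (2-2) is an exact first integral of (2-4) in the sense of [2]. When $\sigma(t/R)=1-\omega_0(t)$, the integrand in (2-4) is $\omega_0(t)-\omega_0(v_k)$. The recurrence treated in [8] has $\omega_0(t)+\omega_0(v_k)$ in its place.

We say that the Newton method is *majorized with profile $\sigma$* if the following three statements hold:

- the sequence (1-1) is well defined and stays in the open ball $B(x_0,R)$;
- it converges to a solution $x_*$, and $B(x_0,R)$ contains no other solution;
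- for all $k\ge0$,

$$\|x_{k+1}-x_k\|\le v_{k+1}-v_k,\qquad \|x_*-x_k\|\le v_*-v_k. \tag{2-5}$$

### 2.2 Statement of the theorems

**The set $\Upsilon$.** The spaces $X$ and $Y$ are complex Banach spaces. The operator $F:\bar B(x_0,R)\to Y$ is continuous, and it is holomorphic (complex Fréchet differentiable) in $B(x_0,R)$. The derivative $F'(x_0)$ is invertible, and $\eta>0$ satisfies $\|(F'(x_0))^{-1}F(x_0)\|\le\eta$. In addition, one of the following holds.

**(H)** $X$ is a Hilbert space.

**(U)** $X=C(K)$ with the uniform norm, where $K$ is a compact metric space, and

$$F(x)=y+\Lambda x+\int_K \Phi\bigl(\tau,\,x(\tau)-x_0(\tau)\bigr)\,d\mu(\tau).$$

Here $y\in Y$, $\Lambda$ is a bounded linear operator, $\mu$ is a finite positive Borel measure, and $\Phi:K\times\{|z|\le R\}\to Y$ is continuous and holomorphic in $z$ for $|z|<R$.

Case (U) contains Urysohn and Hammerstein integral equations. For finite $K$ it contains the systems $\sum_j f_{ij}(z_j)=0$ in the maximum norm. A real equation is covered whenever its complexification satisfies the hypotheses.

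**Theorem 1.** *Assume $\Upsilon$ and*

$$\omega_0(R)\le1,\qquad 2\eta\le R. \tag{2-6}$$

*Then the Newton method is majorized with profile $\sigma(t)=1-t$, that is, by the Newton sequence of the Kantorovich polynomial $\eta-v+v^2/(2R)$. For every $\eta>R/2$ there is a scalar equation that satisfies the remaining hypotheses and has no solution in $\bar B(x_0,R)$.*

In particular, if $\Upsilon$ holds on the ball of radius $2\eta$, it is enough to check $\omega_0(2\eta)\le1$.

In Hilbert space, Theorem 1 is one member of a sharp family.

**Theorem 2.** *Assume $\Upsilon$ with (H). Suppose that for some $\kappa\in[0,1)$,*

$$\operatorname{Re}\langle J(x)u,u\rangle\ge\kappa\|J(x)u\|^2,\qquad x\in B(x_0,R),\ u\in X. \tag{2-7}$$

*Put*

$$\sigma_\kappa(t)=\frac{1-t}{1+(1-2\kappa)t},\qquad c_\kappa=\int_0^1\sigma_\kappa(t)\,dt.$$

*If $\eta\le c_\kappa R$, the Newton method is majorized with profile $\sigma_\kappa$. For every $\eta>c_\kappa R$ there is a scalar equation that satisfies the remaining hypotheses and has no solution in $\bar B(x_0,R)$.*

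For $\kappa=1/2$, condition (2-7) is equivalent to $\|J(x)-I\|\le1$, and $c_{1/2}=1/2$. For $\kappa=0$ it only asks that $J(x)$ be accretive, so $F'$ may be unbounded on the ball. In that case $c_0=2\ln2-1\approx0.386$.

The next theorem has the fixed point form used in [8]. It also applies on balls of radius less than $2\eta$.

**Theorem 3.** *Assume $\Upsilon$. Suppose that some $v\in(0,R]$ with $\omega_0(v)>0$ satisfies*

$$\eta+(\ln2)\,v\,\omega_0(v)\le v. \tag{2-8}$$

*Then the Newton sequence stays in $B(x_0,v)$ and converges to a solution, and it has a quadratically convergent majorizing sequence.*

### 2.3 Proof of the theorems

Replace $F$ by $R^{-1}(F'(x_0))^{-1}F(x_0+Rx)$. This preserves the hypotheses and rescales the iterates. We may therefore assume that

$$Y=X,\qquad x_0=0,\qquad R=1,\qquad F'=J,\qquad J(0)=I.$$

Write $\Delta_k=x_{k+1}-x_k$. For a profile $\sigma$, put $L=-\sigma'/\sigma\ge0$.

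Suppose that $\|x_k\|\le v_k$ and $\|\Delta_k\|\le\delta_k$. The path

$$x(t)=x_k+(t-v_k)h,\qquad h=\Delta_k/\delta_k,\qquad v_k\le t\le v_{k+1}, \tag{2-9}$$

joins $x_k$ to $x_{k+1}$ and satisfies $\|h\|\le1$ and $\|x(t)\|\le t<1$. By (1-1),

$$F(x_{k+1})=\int_{v_k}^{v_{k+1}}\bigl(J(x(t))-J(x_k)\bigr)h\,dt. \tag{2-10}$$

Under (2-3) we shall prove by induction that

$$\|x_k\|\le v_k,\qquad\|\Delta_k\|\le\delta_k,\qquad\|F(x_k)\|\le\delta_k. \tag{2-11}$$

These bounds give convergence and (2-5). They also give $F(x_*)=0$, because $F$ is continuous on the closed ball.

We begin with case (H). For an operator $M$ with $\operatorname{Re}M=(M+M^*)/2\ge0$, write $\|u\|_M^2=\operatorname{Re}\langle Mu,u\rangle$. We abbreviate $\|u\|_{J(x)}$ to $\|u\|_x$. Measuring the Newton step in such a local norm is an idea from the self-concordance theory of Nesterov and Nemirovskii [9].

**Lemma 1.** *Assume (H) and (2-3). Suppose that $\operatorname{Re}J(x)$ is positive and invertible throughout the open unit ball, and that*

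$$|\langle (J'(x)h)u,w\rangle|\le L(t)\,\|u\|_x\|w\|_x\qquad\text{for }\|x\|\le t<1,\ \|h\|\le1,\ u,w\in X. \tag{2-12}$$

*Then the Newton sequence is well defined and satisfies (2-11).*

*Proof.* Each $J(x)$ is invertible by the Lax–Milgram lemma. Consider a linear path $x(t)$, $r\le t\le s<1$, with $\|x(t)\|\le t$ and $\|x'(t)\|\le1$. Write $J_t=J(x(t))$, $H_t=\operatorname{Re}J_t$ and $\|\cdot\|_t=\|\cdot\|_{x(t)}$.

By (2-12), the derivative of $\|w\|_t^2$ has modulus at most $L(t)\|w\|_t^2$. Hence

$$\|w\|_t^2/\sigma(t)\ \text{ is non-decreasing},\qquad \sigma(t)\|w\|_t^2\ \text{ is non-increasing}. \tag{2-13}$$

For a path starting at the origin this gives

$$\sigma(t)\|w\|^2\le\|w\|_x^2\le\|w\|^2/\sigma(t),\qquad\|x\|\le t. \tag{2-14}$$

Next we estimate increments of $J$. Fix $u$ with $\|u\|_r=1$ and put

$$y=(J_t-J_r)u,\qquad z=H_t^{-1}y,\qquad p(t)^2=\langle H_t^{-1}y,y\rangle=\|z\|_t^2.$$

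Differentiating and using (2-12), we get

$$(p^2)'=\operatorname{Re}\langle J_t'(2u-z),z\rangle\le L\,\|2u-z\|_t\,p.$$

Since $\operatorname{Re}\langle y,u\rangle=\|u\|_t^2-1$, we have the identity

$$\|2u-z\|_t^2=4\|u\|_t^2-4\operatorname{Re}\langle y,u\rangle+p^2=4+p^2.$$

Therefore $(\operatorname{arsinh}(p/2))'\le L/2$ wherever $p>0$. As $p(r)=0$ and $L\ge 0$, it follows that

$$p(t)\le2\sinh\Bigl(\frac12\int_r^tL\Bigr)=\frac{\sigma(r)-\sigma(t)}{\sqrt{\sigma(r)\sigma(t)}}.$$

Now $|\langle y,w\rangle|\le p(t)\|w\|_t$, and (2-13) gives $\|w\|_t\le\sqrt{\sigma(t)/\sigma(s)}\,\|w\|_s$. Thus, for all $u$ and $w$,

$$|\langle(J_t-J_r)u,w\rangle|\le\frac{\sigma(r)-\sigma(t)}{\sqrt{\sigma(r)\sigma(s)}}\,\|u\|_r\|w\|_s. \tag{2-15}$$

We prove (2-11) together with the stronger bound

$$\|\Delta_k\|_{x_k}\le\sqrt{\sigma(v_k)}\;\delta_k. \tag{2-16}$$

Both hold for $k=0$. Assume that they hold for $k$. Apply (2-15) to the path (2-9), with $r=v_k$, $s=v_{k+1}$ and $u=h$. By (2-16), $\|h\|_r\le\sqrt{\sigma(r)}$. Hence (2-10) and (2-4) yield

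$$|\langle F(x_{k+1}),w\rangle|\le\frac{f(s)}{\sqrt{\sigma(s)}}\,\|w\|_s=\sqrt{\sigma(s)}\;\delta_{k+1}\|w\|_s. \tag{2-17}$$

For $w=\Delta_{k+1}$ we have $\|w\|_s^2=-\operatorname{Re}\langle F(x_{k+1}),w\rangle$. So (2-17) gives (2-16) for $k+1$.

The left inequality in (2-14) then gives $\|\Delta_{k+1}\|\le\delta_{k+1}$. The right one, inserted in (2-17), gives $\|F(x_{k+1})\|\le\delta_{k+1}$. Finally, $\|x_{k+1}\|\le v_{k+1}$ by (2-9). ∎

The next lemma is an operator form of the classical inequalities of Harnack and Carathéodory. We include the proof.

**Lemma 2.** *Let $P$ be a holomorphic function on the unit ball of a Hilbert space $X$, with values in the bounded operators on $X$. Suppose that $\operatorname{Re}P\ge0$ and $P(0)=I$. Then, for $\|x\|\le t<1$ and $\|h\|\le1$,*

$$\frac{1-t}{1+t}\,I\le\operatorname{Re}P(x)\le\frac{1+t}{1-t}\,I,\qquad|\langle(P'(x)h)u,w\rangle|\le\frac{2\,\|u\|_{P(x)}\|w\|_{P(x)}}{1-t^2}. \tag{2-18}$$

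*Proof.* The first assertion is Harnack's inequality for $\zeta\mapsto\operatorname{Re}\langle P(\zeta x/\|x\|)u,u\rangle$.

For the second, let $Q$ be an operator-valued holomorphic function in the unit disc with $\operatorname{Re}Q\ge0$. For $\varrho<1$,

$$\varrho\,Q'(0)=\frac1\pi\int_0^{2\pi}e^{-i\theta}\operatorname{Re}Q(\varrho e^{i\theta})\,d\theta,\qquad \operatorname{Re}Q(0)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}Q(\varrho e^{i\theta})\,d\theta.$$

Apply the Cauchy–Schwarz inequality to the non-negative forms $\operatorname{Re}Q(\varrho e^{i\theta})$, and then to the integral. Letting $\varrho\to1$ gives

$$|\langle Q'(0)u,w\rangle|\le2\|u\|_{Q(0)}\|w\|_{Q(0)}.$$

We may assume $\|h\|=1$. Write $x=x^\perp+\zeta_0h$ with $x^\perp\perp h$. The point $x^\perp+\zeta h$ lies in the ball for $|\zeta|<\rho$, where $\rho^2=1-\|x^\perp\|^2$. Let $\varphi$ be a Möbius map of the unit disc onto this disc with $\varphi(0)=\zeta_0$. Then

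$$|\varphi'(0)|=\frac{\rho^2-|\zeta_0|^2}{\rho}=\frac{1-\|x\|^2}{\rho}\ge1-t^2.$$

It remains to take $Q(\zeta)=P(x^\perp+\varphi(\zeta)h)$. ∎

For $0<q<1$ we shall also use the profile

$$\tilde\sigma_q(t)=\Bigl(\frac{1-t}{1+t}\Bigr)^{\nu},\qquad\text{where } \nu\in(0,1)\text{ is defined by } q=\frac{2\nu}{1+\nu^2}. \tag{2-19}$$

For this profile $L(t)=2\nu/(1-t^2)$.

**Lemma 3.** *Assume (H). The hypotheses of Lemma 1 on $J$ hold*

*(a) with $\sigma=\sigma_\kappa$, if (2-7) holds;*

*(b) with $\sigma=\tilde\sigma_q$, if $\|J(x)-I\|\le q$ on the unit ball for some $q\in(0,1)$.*

*Proof.* In both cases $\operatorname{Re}J\ge0$. By Lemma 2, $\operatorname{Re}J(x)$ is positive and invertible, and so $J(x)$ is invertible. Below, operators are evaluated at a point $x$ with $\|x\|\le t$, and a prime denotes the derivative in a direction $h$ with $\|h\|\le1$.

(a) Put $S=J^{-1}$ and $\beta=1-2\kappa$. Condition (2-7) says that $\operatorname{Re}S\ge\kappa I$. So Lemma 2 applies to $P=(S-\kappa I)/(1-\kappa)$. Its first assertion gives

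$$\|u\|_S^2=\kappa\|u\|^2+(1-\kappa)\|u\|_P^2\ge\frac{1+\beta t}{1+t}\,\|u\|_P^2.$$

Since $S'=\frac12(1+\beta)P'$, its second assertion gives

$$|\langle S'u,w\rangle|\le\frac{1+\beta}{(1-t)(1+\beta t)}\,\|u\|_S\|w\|_S.$$

The coefficient on the right equals $-\sigma_\kappa'(t)/\sigma_\kappa(t)$. Finally,

$$\langle J'u,w\rangle=-\langle S'Ju,J^*w\rangle,\qquad\|Ju\|_S=\|u\|_J,\qquad\|J^*w\|_S=\|w\|_J,$$

and (2-12) follows.

(b) Write $J=I-qA$. The Schwarz lemma gives $\|A(x)\|\le\|x\|$, so Lemma 2 applies to $P=(I+A)(I-A)^{-1}$. We have $P'=2(I-A)^{-1}A'(I-A)^{-1}$. Use (2-18) with the vectors $(I-A)u$ and $(I-A^*)w$ to obtain

$$|\langle A'u,w\rangle|\le\frac{(\|u\|^2-\|Au\|^2)^{1/2}\,(\|w\|^2-\|A^*w\|^2)^{1/2}}{1-t^2}.$$

Moreover,

$$(1+\nu^2)\|u\|_J^2=\|u\|^2-\|Au\|^2+\|\nu u-Au\|^2,$$

and the same identity holds with $A^*$ in place of $A$. Hence (2-12) holds with the coefficient $q(1+\nu^2)/(1-t^2)=2\nu/(1-t^2)$. ∎

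In case (U) the role of the local norm is played by the margin of diagonal dominance in each row of $J$.

**Lemma 4.** *Assume (U), and let $\|J(x)-I\|\le q$ on the unit ball for some $q\in(0,1]$. Let $\sigma(t)=1-t$ if $q=1$, and $\sigma=\tilde\sigma_q$ otherwise. If (2-3) holds, the Newton sequence is well defined and satisfies (2-11).*

*Proof.* The Schwarz lemma gives $\|J(x)-I\|\le q\|x\|<1$, so $J(x)$ is invertible. Fix $\xi\in K$. The form of $F$ gives

$$(J(x)u)(\xi)=u(\xi)-\int_K g(\tau,x(\tau))\,u(\tau)\,d\mu(\tau).$$

Here $g=g_\xi$ is continuous on $K\times\{|z|<1\}$, is holomorphic in $z$, and vanishes at $z=0$. For every $x$ in the open unit ball,

$$\int_K|g(\tau,x(\tau))|\,d\mu\le q\|x\|\le q. \tag{2-20}$$

Put $m(\tau)=\sup_{|z|<1}|g(\tau,z)|$. We claim that $\int m\,d\mu\le q$. A Borel function with finitely many values in the open disc is an almost everywhere limit of continuous functions with the same uniform bound. So (2-20) extends to such functions, and hence $\int\max_{j\le n}|g(\tau,z_j)|\,d\mu\le q$ for any points $z_j$ of the disc. Taking a dense sequence $\{z_j\}$ and letting $n\to\infty$ proves the claim.

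For $\tau$ with $m(\tau)<\infty$, put $e(\tau,z)=m(\tau)/q-|g(\tau,z)|\ge0$. Then

$$|\partial_zg(\tau,z)|\le L(t)\,e(\tau,z),\qquad|z|\le t. \tag{2-21}$$

To see this, assume $m>0$ and put $b=g/m$. The Schwarz–Pick lemma gives $|b|\le t$ and $|\partial_zg|\le m(1-|b|^2)/(1-t^2)$. If $q=1$, use $1-|b|^2\le(1+t)(1-|b|)$. If $q<1$, use $1-|b|^2\le(1+\nu^2)(1-q|b|)$.

The bounds (2-11) hold for $k=0$. Assume them for $k$, and let $g_t$ and $e_t$ denote the values of $g$ and $e$ along the path (2-9), for a fixed $\tau$. The function $e_t$ is Lipschitz in $t$, and (2-21) gives $e_t'\ge-Le_t$ almost everywhere. So $e_t/\sigma(t)$ is non-decreasing. With $r=v_k$ and $s=v_{k+1}$ we obtain $|g_t'|\le-\sigma'(t)\,e_s/\sigma(s)$, and therefore

$$|g_t-g_r|\le\frac{\sigma(r)-\sigma(t)}{\sigma(s)}\,e_s.$$

Insert this in (2-10) and use (2-4). The result is

$$|F(x_{k+1})(\xi)|\le\delta_{k+1}\int_Ke_s\,d\mu\le\delta_{k+1}\,\varepsilon_\xi,\qquad \varepsilon_\xi=1-\int_K|g_\xi(\tau,x_{k+1}(\tau))|\,d\mu.$$

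By (2-20), $0<\varepsilon_\xi\le1$. In particular, $\|F(x_{k+1})\|\le\delta_{k+1}$.

Now choose a point $\xi$ at which $|\Delta_{k+1}|$ attains its maximum. There,

$$|F(x_{k+1})(\xi)|=|(J(x_{k+1})\Delta_{k+1})(\xi)|\ge\varepsilon_\xi\|\Delta_{k+1}\|.$$

Hence $\|\Delta_{k+1}\|\le\delta_{k+1}$. Since $\|x_{k+1}\|\le v_{k+1}$ by (2-9), the induction is complete. ∎

*Proof of Theorems 1 and 2.* Lemmas 1 and 3(a) give (2-11) in Theorem 2. Taking $\kappa=1/2$ covers case (H) of Theorem 1. Lemma 4 with $q=1$ covers case (U).

For uniqueness, let $x\ne x_*$ lie in the open ball. The segment joining these points lies in the open ball, except possibly for its endpoint $x_*$. In case (H), integration along it gives $\operatorname{Re}\langle F(x),x-x_*\rangle>0$. In case (U) it gives $\|F(x)-(x-x_*)\|<\|x-x_*\|$. In either case $F(x)\neq0$.

For sharpness, let $\eta>c_\kappa$. Choose $\varrho<1$ so close to $1$ that $\int_0^1\sigma_\kappa(\varrho t)\,dt<\eta$, and put

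$$F(z)=-\eta+\int_0^z\sigma_\kappa(\varrho\zeta)\,d\zeta,\qquad |z|<1/\varrho.$$

Since $1/\sigma_\kappa(z)=\kappa+(1-\kappa)(1+z)/(1-z)$, condition (2-7) holds and $\operatorname{Re}F'>0$. So $F$ is injective. As $F(\bar z)=\overline{F(z)}$, any zero of $F$ is real. But $F\le F(1)<0$ on $[-1,1]$. The case $\kappa=1/2$ gives the last assertion of Theorem 1. ∎

*Proof of Theorem 3.* Restrict $F$ to the ball of radius $v$ and rescale so that $v=1$. With $q=\omega_0(1)$, the hypothesis reads $\eta\le1-q\ln2$.

Suppose first that $q\ln2>1/2$. Then $2\eta<1$, and

$$2\eta q\le2q(1-q\ln2)\le\frac1{2\ln2}<1.$$

Hence $2\eta<R'$, where $R'=\min(1,1/q)$. By the Schwarz lemma, $\|J-I\|\le1$ on the ball of radius $R'$. Theorem 1 applies on that ball, with strict inequality in (2-3).

Suppose now that $q\ln2\le1/2$. Then $q<0.73$, so the exponent in (2-19) satisfies $\nu<1/2<\ln2$. Put $a=\nu\ln2$, so that $\nu^2\le a<1$. Since $\int_0^1\ln\frac{1-t}{1+t}\,dt=-2\ln2$, Jensen's inequality gives

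$$\int_0^1\tilde\sigma_q\,dt\ge e^{-2a}>1-\frac{2a}{1+a}\ge1-\frac{2a}{1+\nu^2}=1-q\ln2\ge\eta.$$

So (2-3) holds strictly. Apply Lemmas 1 and 3(b) in case (H), and Lemma 4 in case (U). ∎

## 3 Application to the case of a center-Lipschitz derivative

### 3.1 Holomorphic operators

**Corollary.** *Assume $\Upsilon$ with $R\ge2\eta$, and let $\|J(x)-I\|\le l_0\|x-x_0\|$ on $B(x_0,R)$, where $l_0>0$. If $2l_0\eta\le1$, the Newton sequence converges to a solution $x_*$. If moreover $R\ge1/l_0$, then*

$$\|x_*-x_k\|\le\frac{\theta^{2^k-1}}{1+\theta+\dots+\theta^{2^k-1}}\;v_*, \tag{3-1}$$

*where*

$$v_*=\frac{1-\sqrt{1-2l_0\eta}}{l_0},\qquad\theta=\frac{1-\sqrt{1-2l_0\eta}}{1+\sqrt{1-2l_0\eta}}.$$

*Proof.* Apply Theorem 1 on the ball of radius $\min(R,1/l_0)$. When this radius is $1/l_0$, the majorant is $\eta-v+l_0v^2/2$. The right side of (3-1) is the classical closed form of $v_*-v_k$ for this polynomial [10]. ∎

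These are the optimal a priori bounds of Gragg and Tapia [10], with $l_0$ in place of $l$. The majorant polynomial itself attains them for every $k$.

Some restriction such as (H) or (U) is needed for the estimates (2-5). Give $\mathbb C^4$ the norm $\max(|z_1|+|z_2|+|z_3|,\,|z_4|)$. Put $\zeta=z_1+z_2$ and $F(z)=z-G(z)$, where

$$G(z)=\Bigl(\tfrac12,\ \ \tfrac12z_1^2+z_1z_2,\ \ \tfrac12z_2^2+\zeta z_3,\ \ \zeta z_3+\tfrac13\zeta^3\Bigr).$$

The last column of $G'(z)$ vanishes. On the unit ball, the absolute column sums of the first three rows are at most $\|z\|$, and so are the moduli of the entries of the last row. Hence $\|G'(z)\|\le\|z\|$, and we may take $x_0=0$, $l_0=R=1$ and $\eta=1/2$. The first iterates are

$$x_1=(\tfrac12,0,0,0),\qquad x_2=(\tfrac12,\tfrac14,0,\tfrac5{48}),\qquad x_3=(\tfrac12,\tfrac14,\tfrac18,\tfrac{15}{64}).$$

Thus $\|x_3-x_2\|=25/192$, which exceeds $v_3-v_2=1/8$.

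### 3.2 Real functions of one variable

Without holomorphy, the threshold $1/2$ depends on the ratio $l/l_0$. On the real line the admissible range can be found exactly.

**Theorem 4.** *Let $F$ be a real $C^1$ function on the interval $|x-x_0|\le1/l_0$, with $F'(x_0)\ne0$ and $|F(x_0)/F'(x_0)|\le\eta$. Suppose that*

$$|J(x)-1|\le l_0|x-x_0|,\qquad|J(x)-J(y)|\le l|x-y|,\qquad2l_0\eta\le1.$$

*If $l<(3+\sqrt{10})\,l_0$, the Newton sequence is well defined and converges to a zero of $F$. For every $l\ge(3+\sqrt{10})\,l_0$ this assertion is false.*

*Proof.* As in Coppel's theorem on interval maps [11], the point is to exclude cycles of length two.

Normalize so that $x_0=0$ and $l_0=F'(0)=1$. We may assume $l\ge1$ and $F(0)\neq0$. Replacing $F(x)$ by $-F(-x)$ if necessary, we have $-1/2\le F(0)<0$. On $[0,1]$,

$$F'(x)\ge1-x,\qquad F(x)\ge-\tfrac12(1-x)^2.$$

So $F$ has exactly one zero $x_*$ in $(0,1]$, the map $T$ is continuous on $[0,1)$, and

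$$a<T(a)\le\tfrac12(1+a)\qquad\text{for }0\le a<x_*. \tag{3-2}$$

Let $l<3+\sqrt{10}$. We claim that

$$0\le a<x_*<b\le T(a)\quad\Longrightarrow\quad T(b)>a. \tag{3-3}$$

Suppose instead that $T(b)\le a$, and put $d=b-a$. Then $-F(a)\ge dF'(a)$ and $F(b)\ge dF'(b)$. Split $[a,b]$ at $a+\lambda d$, where $0\le\lambda\le1$, and apply the Lipschitz bound from each endpoint. This gives

$$d\bigl(F'(a)+F'(b)\bigr)\le\int_a^bF'\,dx\le\lambda dF'(a)+(1-\lambda)dF'(b)+\tfrac12ld^2\bigl(\lambda^2+(1-\lambda)^2\bigr).$$

By (3-2), $F'(a)\ge1-a\ge2d$ and $F'(b)\ge1-b\ge d$. Consequently,

$$2-\lambda\le\tfrac12l\bigl(\lambda^2+(1-\lambda)^2\bigr).$$

The choice $\lambda=(1-1/l)/2$ gives $l-1/l\ge6$, that is, $l\ge3+\sqrt{10}$. This contradiction proves (3-3).

We may assume that no iterate equals $x_*$. Call an iterate *left* or *right* according to its position relative to $x_*$. The right iterates that directly follow a left iterate $a$ decrease and lie in $(x_*,T(a)]$. By (3-2) and (3-3), the next left iterate exceeds $a$. So the sequence stays in $[0,1)$ and the left iterates increase.

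If there are finitely many left iterates, the sequence eventually decreases to a fixed point of $T$, which is $x_*$. Otherwise the left iterates $a_j$ increase to a limit $a\le x_*$.

Suppose that $a<x_*$. Then $T(a_j)>a$ for large $j$, so $a_{j+1}=T(b_j)$ for some right iterate $b_j\le T(a_j)$. A limit point $b$ of $\{b_j\}$ satisfies $x_*\le b\le T(a)<1$ and $T(b)=a$. Hence $b\neq x_*$, which contradicts (3-3).

Thus $a=x_*$. If $x_*=1$, there are no right iterates. If $x_*<1$, then $T(a_j)\to x_*$, and the right iterates are squeezed to $x_*$ as well.

For the last assertion it suffices to take $l=3+\sqrt{10}$. Let $F(0)=-1/2$, let $F'(x)=1-x$ outside $[\frac12,\frac34]$, and put

$$F'(x)=\min\Bigl\{\tfrac12+l\bigl(x-\tfrac12\bigr),\ \tfrac14+l\bigl(\tfrac34-x\bigr)\Bigr\}\qquad\text{on }[\tfrac12,\tfrac34].$$

The function $F'$ has Lipschitz constant $l$. On $[\frac12,\frac34]$ it satisfies $1-x\le F'(x)\le(3+l)/8<1+x$, so the centered bound holds with $l_0=1$. Its integral over this interval is $(6+l-1/l)/64=3/16$. Hence $F(\frac12)=-\frac18$ and $F(\frac34)=\frac1{16}$, and the Newton sequence is $0,\frac12,\frac34,\frac12,\frac34,\dots$ ∎

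## 4 Comparison with earlier convergence theorems

The centered conditions of [5] and [8] are $l_0\eta\le(14-4\sqrt6)/25\approx0.168$ and $l_0\eta\le3-2\sqrt2\approx0.171$; see also [6] and [7]. They apply to continuously differentiable operators on any Banach space. The example in Theorem 4 shows that no result of that generality can cover $l_0\eta=1/2$. Under $\Upsilon$, the Corollary does cover it and also restores the Kantorovich error bounds.

The conditions of [3] and [4] are, respectively,

$$(l_0+l)\,\eta\le1,\qquad\Bigl(4l_0+\sqrt{l_0l}+\sqrt{l_0l+8l_0^2}\Bigr)\eta\le4.$$

In both, the admissible value of $l_0\eta$ tends to zero as $l/l_0\to\infty$. Theorem 1 does not restrict this ratio. For instance, $J(z)=1-z^n$ on the unit disc has $l_0=1$ and $l=n$. For real scalar equations with $l=6l_0$, the second condition allows $l_0\eta$ up to about $0.39$, whereas Theorem 4 allows $1/2$.

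For a holomorphic operator one could first bound $F''$ and then use the theorem of Zabrejko and Nguen [12]. With $R=1$ and $\omega_0(1)\le1$, the Cauchy estimate $\|J'(x)\|\le(1-\|x\|)^{-1}$ leads in this way to $\eta\le1/e$. No radial bound on $\|J'\|$ can lead to $1/2$ by that route. Indeed, the examples $J=1-z$ and $J=1-z^2$ force such a bound to be at least $\max(1,2\|x\|)$. Estimate (2-12) avoids the loss because it forces $J$ to vary slowly in the directions in which it is nearly singular.

Smale's $\alpha$-theory [13] requires a bound on the derivatives of all orders at $x_0$, whereas our hypotheses involve only the first derivative on a ball. That is the information used in the Krawczyk test (see [14]). With the exact inverse of $F'(x_0)$, the ball form of that test reads $\eta+v\,\omega_0(v)\le v$, and it certifies convergence of the iteration with frozen derivative. By Theorem 3, under $\Upsilon$ the same test also certifies quadratic convergence of the Newton method itself.

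For scalar holomorphic functions, $2\ln2-1$ and $1/2$ are the classical covering radii of MacGregor [15]. Theorems 1 and 2 show that the Newton method reaches the solution on the whole of these ranges, in Hilbert spaces of any dimension.

Two questions remain open here. We do not know whether (2-6) implies convergence in every complex Banach space, since the example of Section 3.1 refutes only the estimates. We also do not know the best constant in (2-8). It is at most $\ln 2$ by Theorem 3, and at least $1/2$ by the example of the Kantorovich polynomial.
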